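# On Exact Parallel Scans for Sequence Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence model can be evaluated in logarithmic parallel time if its output is read from a product under an associative operation on vectors of fixed dimension. Linear recurrences admit such a *scan*, and this has shaped the design of modern recurrent architectures. We determine which other models admit one. The model may be any real-analytic function of the tokens, and the scan need only be continuous. In the first part, we classify the activations for which a recurrent network with invertible weights can have a scan. Softplus qualifies, while tanh, sigmoid, GELU and SiLU do not. In the second part, we drop all architectural assumptions. We prove that either every summary of $n$ consecutive tokens needs at least $n$ coordinates, or a scan exists. A scan exists exactly when the model consists, locally, of a finite sliding window, an input-dependent linear recurrence and a readout. Finally, we show that a scalar network with a scan can fail to have any global representation of this form.

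## 1. Introduction

The parallel scan (Kogge and Stone, 1973; Blelloch, 1990) computes all prefix products of an associative operation in logarithmic depth. It is a principal reason why linear recurrent networks and state space models can be trained on long sequences (Martin and Cundy, 2018; Smith et al., 2023; Gu and Dao, 2023). Many of these architectures share a template: a short convolution, a linear recurrence with input-dependent coefficients, and a nonlinear readout.

Linearity is sufficient for a scan, but the algorithm only asks for associativity. There could therefore be useful nonlinear models with exact scans, or a change of variables that gives one to a classical RNN. To decide this, we must reason about all possible associative operations. We do so for analytic models. Our contributions fall into two groups.

**Recurrent networks with structural assumptions**

- We classify the analytic activations for which a vanilla RNN with invertible weights can have a scan (Theorem 1).
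- For almost every choice of weights, a GRU or LSTM whose input is as wide as its hidden layer has no scan (Corollary 1).

**General sequence models**

- If blocks of one length $n$ can be summarized by fewer than $n$ numbers, then a single scan works at every length (Theorem 2).
- A model has a scan if and only if it locally follows the template above (Theorem 3, our main result). We assume neither a hidden state nor invertible transitions.
- The qualifier "locally" cannot be removed (Theorem 4).

We know of no earlier characterization of the sequence models that admit a scan. Section 2 reviews related work and Section 3 sets up the problem. Sections 4 and 5 treat structured and general models. Section 6 discusses what remains open.

## 2. Related Works

**Parallel evaluation of recurrences.** Kogge and Stone (1973) and Blelloch (1990) give sufficient algebraic conditions for a scan. Scans are also known for Kalman filters (Särkkä and García-Fernández, 2021) and for recurrences on matrix groups (Jia, 2026). Yau et al. (2025) observe that modern recurrent layers fit a single affine scan, and go on to study non-associative aggregators. Lim et al. (2024) and Gonzalez et al. (2024) evaluate nonlinear RNNs by iterating linear scans. On the negative side, Kung (1976) bounds the speedup for rational recurrences of degree greater than one. His model allows only arithmetic operations, whereas we allow arbitrary continuous ones.

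**Lie theory and realization.** The closest results concern differential equations. Lie and Scheffers (1893) show that an equation has a superposition rule exactly when its vector fields generate a finite-dimensional Lie algebra. Krener (1975) uses Ado's theorem to obtain local bilinear realizations of control systems with such an algebra. Jakubczyk and Sontag (1990) study the corresponding vector fields for invertible discrete-time systems, and we use these in Section 4.

In Section 5 no vector fields on a state space are given, and the Lie algebra has to be extracted from the input-output map. We use linear algebra over meromorphic functions, as in Grizzle (1993). The shape of our normal form, a group element with data at each end, is modeled on the semigroups of Rees (1940).

## 3. Exact Parallel Scans: Definitions and Framework

Tokens lie in a closed cube $\mathcal X\subset\mathbb R^d$ centered at the origin. A *sequence model* $f$ maps each nonempty word over $\mathcal X$ to $\mathbb R^m$. We write concatenation as juxtaposition.

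**Assumption 1.** For each $n$, the restriction of $f$ to $\mathcal X^n$ is real analytic on a neighborhood of $\mathcal X^n$.

This covers networks built from affine maps, products, softmax and analytic activations.

**Definition 1. Exact scan:** A scan of width $k$ consists of a set $E\subseteq\mathbb R^k$, a continuous associative operation $\bullet$ on $E$, and continuous maps $\phi:\mathcal X\to E$ and $\rho:E\to\mathbb R^m$ such that, for all words,
$$f(x_1\cdots x_n)=\rho\big(\phi(x_1)\bullet\cdots\bullet\phi(x_n)\big).$$

**Definition 2. Block summary:** A summary of length $n$ and width $k$ is a continuous map $\Sigma:\mathcal X^n\to\mathbb R^k$ such that $\Sigma(x)=\Sigma(x')$ implies $f(uxv)=f(ux'v)$ for all, possibly empty, words $u,v$.

A scan gives summaries of the same width at every length.

**Definition 3. Linearizability:** Given $A:\mathcal X^L\to\mathbb R^{N\times N}$ and a word $x$ of length $n\ge L$, put
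$$S(x)=A(x_1\cdots x_L)\,A(x_2\cdots x_{L+1})\cdots A(x_{n-L+1}\cdots x_n),$$
$$\Psi(x)=\big(x_1\cdots x_L,\ S(x),\ x_{n-L+1}\cdots x_n\big).$$

- The model is *locally linearizable* if there is an $A$ with invertible values, analytic on an open set of full measure, with the following property. For each $n\ge L$, almost every $x\in\mathcal X^n$ has a neighborhood on which $f$ is an analytic function of $\Psi$.
- The model is *globally linearizable* if there are an $A$, analytic on a dense open set, and arbitrary maps $\rho_n$ such that $f=\rho_n\circ\Psi$ on all of $\mathcal X^n$ for each $n\ge L$.

> Which sequence models have an exact scan, and are they all linear recurrences in disguise?

*Illustrative example.* The softplus network $h_t=\log(1+e^{h_{t-1}+x_t})$ has a scan, because $e^{h_t}=1+e^{x_t}e^{h_{t-1}}$. The model $\sum_t\sin(x_tx_{t+1})$ has a scan that stores the first token, the running sum and the last token. The first example uses the readout in Definition 3, and the second uses the window.

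**Block rank.** A *context function* of length $n$ is a map $x\mapsto f_i(uxv)$ on $\mathcal X^n$, with $u,v,i$ fixed. The *block rank* $r_n$ is the largest dimension spanned by the differentials of these functions at one point. By analyticity, it is attained on an open set of full measure.

**Lemma 1.** *Under Assumption 1, every summary of length $n$ has width at least $r_n$. If $r=\sup_n r_n<\infty$, then $f$ has a scan of width $2r+2$. Hence $f$ has a scan if and only if its block ranks are bounded.*

The proof is in Appendix A.1.

## 4. Structured Sequence Models

### 4.1 Nondegenerate recurrences

**Assumption 2.** The state follows $z_t=F_{x_t}(z_{t-1})$ in a connected open subset of a Euclidean space. The map $F$ is jointly analytic, and for each $x$ the Jacobian determinant $\det DF_x$ is not identically zero.

For a word $w=x_1\cdots x_n$, write $F_w=F_{x_n}\circ\cdots\circ F_{x_1}$. We call a ratio of analytic functions *meromorphic*. The pullback $F_w^*Z=(DF_w)^{-1}(Z\circ F_w)$ is an injective linear map on meromorphic vector fields. Let $\delta F_w$ be the derivative of $F_w$ along a variation $\delta\in\mathbb R^{dn}$ of the word, and define
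$$T(w)=\{(DF_w)^{-1}\delta F_w:\delta\in\mathbb R^{dn}\},\qquad \mathfrak g=\sum_w T(w).$$

**Lemma 2.** *Suppose Assumption 2 holds and $\dim T(w)$ is bounded. Then $\mathfrak g$ is a finite-dimensional Lie algebra preserved by every $F_w^*$. For all large $n$, we have $T(w)=\mathfrak g$ on a dense open subset of $\mathcal X^n$.*

*Proof.* The chain rule gives $T(ww')=T(w)+F_w^*T(w')$, so $F_w^*\mathfrak g\subseteq\mathfrak g$.

Choose an interior word $w$ that maximizes $\dim T(w)$. Then $T(ww')=T(w)$ for every $w'$, and so $F_w^*\mathfrak g\subseteq T(w)\subseteq\mathfrak g$. Since $F_w^*$ is injective, these three spaces are equal. The maximal dimension is attained at every greater length, and hence on a dense open set by analyticity.

For $Z\in\mathfrak g$, differentiate $F_w^*Z\in\mathfrak g$ along $\delta$. This gives $[(DF_w)^{-1}\delta F_w,\,F_w^*Z]\in\mathfrak g$. Both arguments range over all of $\mathfrak g$. ∎

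### 4.2 Vanilla recurrent neural networks

**Assumption 3.** The model outputs $h_n$, where $h_0=0$ and $h_t=\sigma(Wh_{t-1}+x_t)\in\mathbb R^m$. The matrix $W$ is invertible. The activation $\sigma$ acts coordinatewise, is analytic on $\mathbb R$, and is not affine.

**Theorem 1.** *If a network satisfying Assumption 3 has a scan, then*
$$\frac1{\sigma'(z)}=\alpha+\beta e^{cz}+\gamma e^{-cz},\qquad \Delta:=\alpha^2-4\beta\gamma>0,\tag{1}$$
*where $\beta\ne0$ and $c\neq0$ is real or purely imaginary. Conversely, if (1) holds, the network with $W=\sqrt\Delta\,I$ has a scan.*

*Proof.* Use the state $z=Wh$, so that $F_x(z)=W\sigma(z+x)$. The states reached after one token contain an open set. Hence a variation annihilates all context functions exactly when $\delta F_w=0$, and $r_n=\max_{|w|=n}\dim T(w)$.

Suppose a scan exists, so that Lemma 2 applies. Put $a=1/\sigma'$. The algebra $\mathfrak g$ contains $T(0)$, which is the space of constant fields. It also contains $a(z_1)\partial_1$, which is the pullback under $F_0$ of the first column of $W$.

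Let $\mathfrak s$ be the complex Lie algebra generated by the functions $1$ and $a$ under $[b,\tilde b]=b\tilde b'-b'\tilde b$. The map $b\mapsto b(z_1)\partial_1$ embeds it in $\mathfrak g\otimes\mathbb C$. Thus $\mathfrak s$ is finite dimensional and closed under differentiation, so it is spanned by functions $z^je^{cz}$.

The orders of vanishing at $0$ of its nonzero elements are $0,\dots,p$, where $p=\dim\mathfrak s-1$. The bracket of elements of orders $p-1$ and $p$ has order $2p-2$, so $p\le2$. Closure under brackets now leaves only the spans of
$$\{1,z\},\qquad\{1,z,z^2\},\qquad\{1,e^{cz}\},\qquad\{1,e^{cz},e^{-cz}\}.$$

Choose $j$ with $W_{1j}(W^{-1})_{j1}\ne0$, which is possible because these products sum to one. Put $\eta=W_{1j}$. The $j$th coordinate of $F_0^*(b(z_1)\partial_1)$ is
$$(W^{-1})_{j1}\,a(z_j)\,b\big((W\sigma(z))_1\big).$$
Since $\mathfrak g$ is finite dimensional and closed under $\partial_j$, this function solves a linear differential equation in $z_j$ with constant coefficients. Fixing the other coordinates, we obtain a constant $C$ such that
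$$a(z)\,b(\eta\sigma(z)+C)\ \text{ is an exponential polynomial for every } b\in\mathfrak s.\tag{2}$$

*Polynomial cases.* The function $a$ is nonconstant and has no real zero, so it is a quadratic with simple complex zeros. Taking $b(z)=z$ in (2) shows that $\sigma$ extends meromorphically to $\mathbb C$. Its derivative $1/a$ has a simple pole, which is impossible.

*Exponential cases.* After changing the sign of $c$ if necessary, $a=\alpha+\beta e^{cz}+\gamma e^{-cz}$ with $\beta\ne0$ and $e^{cz}\in\mathfrak s$. As $a$ is real, $\alpha$ is real and $c$ is real or purely imaginary. By (2), $e^{c\eta\sigma}$ extends meromorphically to $\mathbb C$. Its logarithmic derivative $c\eta/a$ therefore has only simple poles, with integer residues.

- If $\gamma\ne0$, then $a$ has a complex zero, at which $(a')^2=c^2\Delta$. So $\Delta\ne0$ and $\eta^2/\Delta$ is the square of an integer. This gives $\Delta>0$.
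- If $\gamma=0$, then $\Delta=\alpha^2$. If $\alpha$ were zero, $e^{c\eta\sigma}$ would be a multiple of $\exp(-\eta e^{-cz}/\beta)$, whose growth in $\mathbb C$ contradicts (2).

For the converse, the coordinates decouple, so take $m=1$. Put $y=e^{cz}$ and $y_\pm=(-\alpha\pm\sqrt\Delta)/(2\beta)$. Then
$$\frac{d}{dy}\big(c\sqrt\Delta\,\sigma\big)=\frac{\sqrt\Delta}{\beta y^2+\alpha y+\gamma}=\frac1{y-y_+}-\frac1{y-y_-}.$$
Hence $e^{cF_x(z)}$ is a Möbius function of $e^{cz}$, and $e^{cF_w(z)}$ is given by a product of complex $2\times2$ matrices. A variation that annihilates this product has $\delta F_w=0$. The block ranks are therefore bounded, and Lemma 1 gives a scan. ∎

Softplus satisfies (1), since $1/\sigma'=1+e^{-z}$. Tanh and sigmoid have the required form but with $\Delta=0$, so they fail. GELU and SiLU fail because their derivatives have a real zero.

### 4.3 Gated recurrent networks

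**Corollary 1.** *Consider a GRU or LSTM with equal input and hidden dimensions, zero initial state, and output $h_n$. For almost every choice of weights and biases, it has no scan.*

*Proof.* Send the gate biases to $\pm\infty$, so that the direct carry of the old state is switched off and all other gates are open. For suitable remaining weights, the model converges in $C^1$ on each $\mathcal X^n$ to a network satisfying Assumption 3. The activation is $\tanh$ for the GRU and $\tanh\circ\tanh$ for the LSTM. The latter violates (1) because $\cosh^2(\tanh z)\cosh^2z$ is not entire.

So the limit has unbounded block ranks. For each $k$, some $k\times k$ Jacobian minor of its context functions is nonzero at some word. The same minor for the gated model is analytic in the parameters and nonzero for large biases. It thus vanishes only on a null set of parameters. Take the union over $k$ and apply Lemma 1. ∎

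## 5. General Sequence Models

From now on we use only Assumption 1.

### 5.1 A gap in the width of summaries

Index the tokens by $\mathbb Z$. Let $\mathcal M$ be the field of meromorphic functions of finitely many tokens. Let $V$ be the $\mathcal M$-span of the coordinate fields $\partial/\partial x_{t,i}$, and say that such a field has *position* $t$. For a finite interval $I$, let $V_I$ be the span of those with position in $I$, and put
$$K_I=\{\delta\in V_I:\ \delta\,c(x_I)=0\text{ for every context function $c$ of length }|I|\}.$$
This subspace has codimension $r_{|I|}$ in $V_I$ and is closed under Lie brackets.

If $I\subseteq J$, then $K_I\subseteq K_J$. Indeed, $K_I$ has a basis whose coefficients are analytic functions of $x_I$ alone. Moreover, fixing the tokens in $J\setminus I$ turns a context function for $J$ into one for $I$.

Consequently $K=\bigcup_IK_I$ is a shift-invariant subspace of $V$, closed under brackets. It consists of the variations that no context can detect once enough surrounding tokens are fixed.

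**Theorem 2.** *Under Assumption 1, either $r_n\ge n$ for every $n$, or the block ranks are bounded. In particular, if $f$ has a summary of length $n$ and width less than $n$ for a single $n$, then it has a scan.*

*Proof.* Let $\mathcal P\subseteq\mathcal M^d$ consist of the position-$0$ components of the elements of $K$ supported in $(-\infty,0]$.

Suppose $\mathcal P\ne\mathcal M^d$. Filter $K_I$ by the largest position in the support. Each successive quotient embeds in a shift of $\mathcal P$. So $\dim K_I\le(d-1)|I|$, and $r_n\ge n$.

Suppose instead that $\mathcal P=\mathcal M^d$. Finitely many elements of $K$ witness this. By shift invariance there is an $L_0$ such that, for all $t$,
$$V_{\{t\}}\subseteq V_{[t-L_0,\,t-1]}+K_{[t-L_0,\,t+L_0]}.\tag{3}$$
For $n>2L_0$, apply (3) successively at $t=n-L_0,\dots,L_0+1$. This gives
$$V_{[1,n]}=V_{[1,L_0]}+V_{[n-L_0+1,n]}+K_{[1,n]},$$
so $r_n\le2dL_0$. The last claim follows from Lemma 1. ∎

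In particular, the networks excluded in Section 4 need width at least $n$ for every block length $n$. Theorem 2 is an analytic counterpart of the theorem of Morse and Hedlund (1938) on the number of subwords of an infinite word.

### 5.2 A normal form for models with a scan

We need a version of Ado's theorem that respects automorphisms. It is proved in Appendix A.2.

**Lemma 3.** *Every finite-dimensional real Lie algebra has a faithful finite-dimensional representation $\theta$ such that $\theta\circ\alpha$ is equivalent to $\theta$ for every automorphism $\alpha$.*

**Theorem 3.** *Under Assumption 1, $f$ has an exact scan if and only if it is locally linearizable.*

The idea is that a variation can be traded, modulo $K$, for one far to the left or one far to the right. Comparing the two produces a Lie algebra. We then integrate it over short words and show that the pieces telescope.

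*Proof.* Suppose first that $f$ is locally linearizable. Let $|x|\ge L$, and let $\delta$ be a variation with $d\Psi(x)\delta=0$. It vanishes on the first and last $L$ tokens of $x$. So it affects neither the ends of $uxv$ nor any window that is not contained in $x$. Hence it annihilates $\Psi(uxv)$, and therefore $f(uxv)$, for almost every $(u,x,v)$.

By Fubini's theorem and continuity in $(u,v)$, for almost every $x$ this holds in all contexts. Thus $r_n\le2dL+N^2$, and Lemma 1 gives a scan.

Now suppose $f$ has a scan, so that its block ranks are bounded.

**Step 1: local frames.** The proof of Theorem 2 gives (3) and, by symmetry, its mirror image, with a common $L_0$. Together they imply $V=V_{[1,L_0]}+K$.

Let $\kappa=\dim V/K$. Choose coordinate fields $e_1,\dots,e_\kappa\in V_{[1,L_0]}$ that form a basis modulo $K$, and let $e^t_j$ be their shifts by $t$. Let $\omega^t:V\to\mathcal M^\kappa$ give coordinates modulo $K$ in the basis $e^t$. Then
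$$\omega^t=B^{t,s}\omega^s,\qquad B^{t,s}B^{s,s'}=B^{t,s'},$$
where $B^{t,s}$ is the invertible matrix with columns $\omega^t(e^s_j)$.

There is an $R>L_0$ with the following *locality property*. Let $\partial$ be a coordinate field at position $s$, and let $J=[\min(s,t)-R,\ \max(s,t)+R]$. Then $B^{t,s}$ and $\omega^t(\partial)$ depend only on the tokens in $J$, and
$$\partial-\sum_j\omega_j^t(\partial)\,e_j^t\in K_J.\tag{4}$$

To see this, consider the finitely many relations that express the fields $e^1_j$ and $\partial/\partial x_{0,i}$ in the basis $e^0$. For large $R$, they involve only tokens in $[-R,R]$ and belong to $K_{[-R,R]}$. The general case follows by shifting, inverting and composing these relations.

**Step 2: a Lie bracket.** Write $\omega=\omega^0$ and
$$d\omega(\delta,\delta')=\delta\,\omega(\delta')-\delta'\omega(\delta)-\omega([\delta,\delta']).$$
This form is alternating and $\mathcal M$-bilinear. It vanishes on $K\times K$, because $K$ is closed under brackets.

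Let $V_+$ and $V_-$ be spanned by the coordinate fields at positions $>R$ and $<-R$, respectively. Each contains a shifted basis, so $\omega$ maps each onto $\mathcal M^\kappa$. Locality gives $d\omega(V_+,V_-)=0$.

Given $\xi,\xi'\in\mathcal M^\kappa$, choose preimages $\delta_\pm,\delta'_\pm\in V_\pm$. Both $\delta_+-\delta_-$ and $\delta'_+-\delta'_-$ lie in $K$, so
$$d\omega(\delta_+,\delta'_+)=-d\omega(\delta_-,\delta'_-).$$
The common value is thus independent of all choices. We call it $[\xi,\xi']_0$.

Computed using a shifted basis in $V_+$, the structure constants of this bracket involve no token before $-R$. Computed in $V_-$, they involve no token after $R$. So they depend only on $x_{[-R,R]}$.

Shifting defines brackets $[\cdot,\cdot]_t$. For coordinate fields at positions greater than $t+R$, we have
$$\partial\,\omega^t(\partial')-\partial'\omega^t(\partial)=[\omega^t(\partial),\omega^t(\partial')]_t.\tag{5}$$
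Differentiate (5) along a third such field $\partial''$ and sum cyclically. The left side cancels, and the structure constants have derivative zero. Using (5) again, we obtain
$$\sum_{\rm cyclic}\big[[\omega^t(\partial),\omega^t(\partial')]_t,\ \omega^t(\partial'')\big]_t=0.$$
These vectors span $\mathcal M^\kappa$, so the Jacobi identity holds.

Equation (5) has two further consequences. Fields far to the right of both $s$ and $t$ annihilate $B^{t,s}$. Comparing (5) at $s$ and at $t$ for such fields gives
$$B^{t,s}[\xi,\xi']_s=[B^{t,s}\xi,B^{t,s}\xi']_t.\tag{6}$$
Next, let $\partial$ have position strictly between $t+R$ and $s-R$, where $t+R<s-R$. Take $\partial'=e^s_j$ in (5). Locality gives $\partial'\omega^t(\partial)=0$, so
$$\partial B^{t,s}=\operatorname{ad}_t\!\big(\omega^t(\partial)\big)B^{t,s}.\tag{7}$$

**Step 3: blocks.** Put $\ell=2R+1$, and let block $j$ be the word $a_j=x_{[j\ell-R,\,j\ell+R]}$. The bracket at $j\ell$ depends only on $a_j$. For almost every block $a$, it defines a real Lie algebra $\mathfrak g_a$ on $\mathbb R^\kappa$.

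The matrix $B^{j\ell,(j+1)\ell}$ is a function $B(a_j,a_{j+1})$. By (6), it is an isomorphism from $\mathfrak g_{a_{j+1}}$ to $\mathfrak g_{a_j}$.

Split the positions of block $j$ into those $\le j\ell$ and those $>j\ell$. By locality, the restriction of $\omega^{j\ell}$ to variations of this block has the form
$$\lambda(a_{j-1},a_j)+\mu(a_j,a_{j+1}).\tag{8}$$
Both terms are one-forms in the variables of $a_j$, and neither involves both neighbors.

**Step 4: integration over short words.** Fix generic blocks $o,o'$. This means that substituting them makes none of the finitely many denominators and determinants below identically zero. Put $\mathfrak g=\mathfrak g_o$, and take $\theta$ from Lemma 3.

For a word $w$ of $p\in\{1,2\}$ blocks, place $owo'$ in blocks $0,\dots,p+1$. Let $\omega_w$ be the restriction of $\omega^0$ to variations of $w$, and put
$$\beta_w=B^{0,(p+1)\ell}\,B(o,o')^{-1}\in\operatorname{Aut}(\mathfrak g).$$
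Both are analytic on an open set of words $w$ of full measure. Up to a null set, write this set as a countable disjoint union of open cubes.

On each cube, (5) is exactly the integrability condition for the linear system
$$d\Phi=\theta(\omega_w)\,\Phi.$$
By Lemma 3, we can choose an invertible initial value such that, at the center of the cube,
$$\Phi(w)\,\theta(\xi)\,\Phi(w)^{-1}=\theta(\beta_w\xi)\quad\text{for all }\xi\in\mathfrak g.$$
By (7), both sides solve $dY=[\theta(\omega_w),Y]$. So this identity holds on the whole cube.

Define $\Gamma(a,b)=\Phi(ab)\,\Phi(b)^{-1}$. Then
$$\Gamma\,\theta(\xi)\,\Gamma^{-1}=\theta\big(B(o,a)B(a,b)B(o,b)^{-1}\xi\big).\tag{9}$$
By (8),
$$\omega_b=B(o,b)\big[\lambda(o,b)+\mu(b,o')\big],$$
$$\omega_{ab}=B(o,a)\big[\lambda(o,a)+\mu(a,b)\big]+B(o,a)B(a,b)\big[\lambda(a,b)+\mu(b,o')\big].$$
Substituting in $d\Gamma\,\Gamma^{-1}=\theta(\omega_{ab})-\Gamma\theta(\omega_b)\Gamma^{-1}$ gives
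$$d\Gamma\,\Gamma^{-1}=\theta\Big(B(o,a)\big[\lambda(o,a)+\mu(a,b)\big]+B(o,a)B(a,b)\big[\lambda(a,b)-\lambda(o,b)\big]\Big).\tag{10}$$

**Step 5: telescoping.** Write a word $x$ of length $n\ge2\ell$ as $a_1\cdots a_q$ followed by fewer than $\ell$ tokens. Put
$$P=\Gamma(a_1,a_2)\cdots\Gamma(a_{q-1},a_q).$$
A variation of $a_j$, with $1<j<q$, affects two factors. By (9) and (10), the corresponding part of $dP\,P^{-1}$ is almost everywhere equal to
$$\theta\Big(B(o,a_1)B^{\ell,j\ell}\big[\lambda(a_{j-1},a_j)-\lambda(o,a_j)+\lambda(o,a_j)+\mu(a_j,a_{j+1})\big]\Big).$$
The two middle terms cancel. By (8), every variation $\delta$ of blocks $2,\dots,q-1$ therefore satisfies
$$(\delta P)\,P^{-1}=\theta\big(B(o,a_1)\,\omega^\ell(\delta)\big).$$
As $\theta$ is faithful, $\delta P=0$ implies $\omega^\ell(\delta)=0$.

For these variations and $t=\ell$, the interval $J$ in (4) lies inside $x$. The coordinates of $f$ are context functions, so (4) gives $\delta f=\sum_j\omega^\ell_j(\delta)\,e_j^\ell f$. Hence $\delta P=0$ implies $\delta f=0$.

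**Step 6: sliding window and readout.** Put $L=2\ell$ and $A=\operatorname{diag}(\Gamma,I,\dots,I)\,Z$. Here there are $\ell$ diagonal blocks, and $Z$ shifts them cyclically. Set $A=I$ where $\Gamma$ is undefined.

The first block row of $S(x)$ picks up $\Gamma$ from every $\ell$th window, so its nonzero block is $P$. The end tokens in $\Psi$ cover $a_1$, $a_q$ and the remainder. Step 5 thus shows that $\ker d\Psi\subseteq\ker df$ almost everywhere.

Near almost every word, $\Psi$ is analytic and has constant rank. The inclusion holds throughout such a neighborhood by continuity. The constant rank theorem then expresses $f$ locally as an analytic function of $\Psi$. ∎

### 5.3 Local versus global linearization

Countably many neighborhoods suffice in Theorem 3. So, outside a null set, $\Psi$ determines the output up to a discrete label. This label can carry information that no linear recurrence retains.

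Let $\sigma$ be the increasing analytic function with $\sigma(0)=0$ and $\tan\sigma(z)=2\tan z$. The *winding network* has $h_0=0$ and
$$h_t=\sigma(h_{t-1}+x_t),\qquad x_t\in[-\pi,\pi].$$
Its state is the accumulated angle of a planar vector that is repeatedly rotated and stretched. A $2\times2$ linear recurrence gives the direction of this vector, but not the number of turns.

**Theorem 4.** *The winding network has an exact scan but is not globally linearizable.*

Here $1/\sigma'=\frac54-\frac38(e^{2iz}+e^{-2iz})$, so $\Delta=1$ and Theorem 1 gives the scan. The second claim is proved in Appendix A.3. It reflects the classical fact that the universal cover of $SL_2(\mathbb R)$ is not a matrix group. That fact alone does not suffice, since the matrices $A$ need not form a representation and may store unrelated information.

## 6. Discussion and limitations

For analytic models, a finite window followed by a linear recurrence accounts for all exact scans, up to a discrete label. Our results concern exact real arithmetic and a single scan whose encoder is the same at every position. They do not limit approximate methods. The constructions also give no efficiency guarantee: the matrices in Theorem 3 may be large, and they are only piecewise analytic in the tokens.

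We leave two conjectures.

a) **Conjecture 1:** No stack of a fixed number of scans exactly computes a tanh network satisfying Assumption 3.

b) **Conjecture 2:** For continuous piecewise-linear recurrences, the minimal summary width is either bounded or grows linearly. A normal form for this class would have to include max-plus products.

## References

- H. Abelson. Lower bounds on information transfer in distributed computations. *JACM*, 1980.
- G. Blelloch. Prefix sums and their applications. Technical report CMU-CS-90-190, 1990.
- A. Borel. *Linear Algebraic Groups*, 2nd edition. Springer, 1991.
- N. Bourbaki. *Lie Groups and Lie Algebras, Chapters 1–3*. Springer, 1989.
- J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.*, 1967.
- X. Gonzalez, A. Warrington, J. Smith and S. Linderman. Towards scalable and stable parallelization of nonlinear RNNs. *NeurIPS*, 2024.
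- J. Grizzle. A linear algebraic framework for the analysis of discrete-time nonlinear systems. *SIAM J. Control Optim.*, 1993.
- A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
- B. Jakubczyk and E. Sontag. Controllability of nonlinear discrete-time systems: A Lie-algebraic approach. *SIAM J. Control Optim.*, 1990.
- Z. Jia. Non-commutative Lie-algebraic state-space models. arXiv:2610.00329, 2026.
- P. Kogge and H. Stone. A parallel algorithm for the efficient solution of a general class of recurrence equations. *IEEE Trans. Comput.*, 1973.
- A. Krener. Bilinear and nonlinear realizations of input-output maps. *SIAM J. Control*, 1975.
- H. T. Kung. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. *JACM*, 1976.
- S. Lie and G. Scheffers. *Vorlesungen über continuierliche Gruppen*. Teubner, 1893.
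- Y. H. Lim, Q. Zhu, J. Selfridge and M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.
- E. Martin and C. Cundy. Parallelizing linear recurrent neural nets over sequence length. *ICLR*, 2018.
- M. Morse and G. Hedlund. Symbolic dynamics. *Amer. J. Math.*, 1938.
- D. Rees. On semi-groups. *Proc. Cambridge Philos. Soc.*, 1940.
- S. Särkkä and Á. García-Fernández. Temporal parallelization of Bayesian smoothers. *IEEE Trans. Automat. Control*, 2021.
- J. Smith, A. Warrington and S. Linderman. Simplified state space layers for sequence modeling. *ICLR*, 2023.
- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.
- M. Yau et al. Sequential-parallel duality in prefix scannable models. arXiv:2506.10918, 2025.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

The lower bound adapts the rank method of Abelson (1980). The upper bound uses Whitney's projection argument, in the spirit of Sontag (2002).

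Choose an interior word at which $r_n$ context functions have independent differentials. They are jointly injective on some small $r_n$-dimensional disc through this word. Every summary is then injective on the disc. By invariance of domain, its width is at least $r_n$.

For the upper bound, call two words of length $n$ equivalent if all context functions agree on them. Concatenation respects this equivalence.

The ring of functions analytic near a compact cube is Noetherian (Frisch, 1967). So finitely many of the differences $c(x)-c(x')$ generate the ideal of all of them. This gives an analytic map $G:\mathcal X^n\to\mathbb R^p$, of rank at most $r$, whose fibers are the equivalence classes.

The map $(s,x,x')\mapsto s(G(x)-G(x'))$ has rank at most $2r+1$. If $p>2r+1$, it misses a vector by Sard's theorem, and projecting along that vector preserves the fibers of $G$. Repeating this, or padding with zeros, yields $G_n:\mathcal X^n\to\mathbb R^{2r+1}$ with the same fibers.

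Let $E=\bigcup_n\{n\}\times G_n(\mathcal X^n)$, and define
$$(n,G_n(x))\bullet(n',G_{n'}(x'))=(n+n',G_{n+n'}(xx')),$$
$$\phi(x)=(1,G_1(x)),\qquad\rho(n,G_n(x))=f(x).$$
These maps are well defined, and $\bullet$ is associative. They are continuous because a continuous surjection between compact Hausdorff spaces is a quotient map. ∎

### A.2 Proof of Lemma 3

Let $\mathfrak r$ be the radical of $\mathfrak g$ and $\mathfrak n$ its largest nilpotent ideal. We use two standard facts (Bourbaki, 1989, Chapter I, §§5 and 7).

- Every derivation of $\mathfrak g$ maps $\mathfrak r$ into $\mathfrak n$.
- There is a faithful finite-dimensional representation $\theta_0$ in which $\mathfrak n$ acts by nilpotent matrices (Ado's theorem).

By Engel's theorem, $\mathfrak n$ acts trivially on the composition factors of $\theta_0$. By the first fact, $\mathfrak g/\mathfrak n$ is reductive with center $\mathfrak r/\mathfrak n$. Every derivation of $\mathfrak g$ annihilates this center, so it induces an inner derivation of $\mathfrak g/\mathfrak n$.

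The identity component of $\operatorname{Aut}(\mathfrak g)$ therefore preserves each composition factor up to equivalence. The group $\operatorname{Aut}(\mathfrak g)$ is real algebraic, so it has finitely many components. Hence the twists of these factors by automorphisms form finitely many equivalence classes.

We finish with the ideal construction from the usual proof of Ado's theorem. Let $\mathcal I$ be the intersection of the annihilators of these twists in the enveloping algebra $U(\mathfrak g)$. It has finite codimension and is invariant under automorphisms. If $\theta_0$ has $p$ composition factors, then $\mathcal I^p\subseteq\ker\theta_0$. Since $U(\mathfrak g)$ is Noetherian, $\mathcal I^p$ also has finite codimension.

Let $\theta$ be left multiplication on $U(\mathfrak g)/\mathcal I^p$. It is faithful because $\theta_0$ is. Each automorphism $\alpha$ acts on this quotient and intertwines $\theta$ with $\theta\circ\alpha$. ∎

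### A.3 Proof of Theorem 4

Let $\Lambda(x)\in SL_2(\mathbb R)$ act on row vectors by rotating through the angle $x$ and then applying $\operatorname{diag}(2^{-1/2},2^{1/2})$. Extend $\Lambda$ multiplicatively to words. The transition $F_w$ of the winding network is a lift to $\mathbb R$ of the action of $\Lambda(w)$ on directions.

Call a matrix in $SL_2(\mathbb R)$ *elliptic* if its eigenvalues $\zeta^{\pm1}$ are not real. Such a matrix is conjugate to a rotation. Hence, if $\Lambda(w)$ is elliptic, then for every prefix $u$,
$$f(uw^j)/j\to\nu\quad\text{with}\quad e^{2i\nu}\in\{\zeta^2,\zeta^{-2}\}.\tag{11}$$

Apply Lemma 2 to the matrix recurrence $S\mapsto S\Lambda(x)$. Its Lie algebra contains the rotation generator and a conjugate of it that is not proportional to it. So this algebra is $\mathfrak{sl}_2(\mathbb R)$, and $\Lambda$ is a submersion at generic long words.

Suppose, for a contradiction, that $f$ is globally linearizable.

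**Step 1: removing the window.** By a *family* we mean a cube $Y$, an analytic map $y\mapsto[y]$ to words of a fixed length, an analytic map $C$ to square matrices, and a prefix $u$, such that:

- $f(u[y_1]\cdots[y_q])$ is determined by $q$ and $C(y_1)\cdots C(y_q)$;
- $y\mapsto\Lambda([y])$ is a submersion with elliptic values.

Given a family, concatenation and multiplication define another one on a suitable subcube of $Y^q$. Indeed, take a point of $Y$ whose eigenvalues are not roots of unity, and work near its $q$-fold repetition. The subcube can be chosen inside any dense open set.

To construct a family, take a token whose matrix $\Lambda$ is elliptic of infinite order. Choose generic words $o\in\mathcal X^L$ and $y_0$ near repetitions of this token, with $|y_0|\ge L$ large. Then $A$ is analytic near every window of $oy_0o$.

For $y$ near $y_0$, put $[y]=yo$ and $u=o$. Let $C(y)$ be the product of $A$ over all windows of $oyo$ except the first. The word $oy_1o\cdots y_qo$ begins and ends with $o$, and its matrix $S$ is $A(o)C(y_1)\cdots C(y_q)$. So this is a family.

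**Step 2: making $C$ invertible.** The generic rank of a product of $q$ matrices $C$ is nonincreasing in $q$. It therefore equals a constant $s$ for all large $q$. Fix such a $q$, and take a generic pair $(y,v)\in Y^q\times Y^q$ in a subcube that forms a family.

The matrices $C(y)$, $C(v)$, $C(v)C(y)$ and $C(y)C(v)$ have rank $s$. By the Frobenius rank inequality, so does $C(v)C(y)C(v)$. Factor $C(v)=UU'$ through $\mathbb R^s$. Then $U'C(y)U$ is invertible.

Fix $v$ and let $y$ vary slightly. The words $[y][v]$, the prefix $u[v]$ and the matrices $U'C(y)U$ form a family. We may thus assume that $C$ is invertible.

**Step 3: an open set in a coset.** Put $G(y)=\operatorname{diag}(C(y),\Lambda([y]))$, and apply Lemma 2 to $S\mapsto SG(y)$. The values of $dG\,G^{-1}$ over all words span a matrix Lie algebra $\mathfrak h$, normalized by every $G(y)$. At generic long words, $dG\,G^{-1}$ is onto $\mathfrak h$.

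So for some $q$, the products of length $q$ contain a set $Og_0$. Here $O$ is an open neighborhood of the identity in the connected Lie group of $\mathfrak h$, and $g_0$ is a product whose $2\times2$ block is elliptic.

We use two facts about algebraic groups in characteristic zero (Borel, 1991, §7).

- The derived algebra of a matrix Lie algebra is the Lie algebra of an algebraic group.
- If $\xi$ lies in the Lie algebra of a real algebraic group, so does its elliptic part. This is the semisimple part of $\xi$ with each eigenvalue $z$ replaced by $i\operatorname{Im}z$.

Let $\mathbf H$ be the connected algebraic group with Lie algebra $[\mathfrak h,\mathfrak h]$. This algebra projects onto $\mathfrak{sl}_2(\mathbb R)$, because $\mathfrak h$ does. Let $\mathbf G$ be the Zariski closure of the group generated by $\mathbf H$ and $g_0$. Then $\mathbf H$ is normal in $\mathbf G$, and $\mathbf G/\mathbf H$ has countably many algebraic characters $\psi$.

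As $g$ varies near $g_0$ in $(O\cap\mathbf H(\mathbb R)^0)g_0$, the eigenvalue $\zeta$ of its elliptic block covers an arc. Choose $g$ such that $\zeta^j\ne\psi(g_0)$ for all $j\ge1$ and all $\psi$. In particular, $\zeta$ is not a root of unity.

**Step 4: a collision.** Let $\mathbf Z$ be the Zariski closure of the group generated by $g$. It is commutative and maps onto $\mathbf G/\mathbf H$. Its action on the $\zeta$-eigenline of the $2\times2$ block defines a character $\chi$ with $\chi(g)=\zeta$.

If $\chi(\mathbf Z\cap\mathbf H)$ were finite, a power of $\chi$ would descend to $\mathbf G/\mathbf H$, contrary to the choice of $g$. So the real Lie algebra of $\mathbf Z\cap\mathbf H$ contains an element $\xi$ with $d\chi(\xi)\ne0$.

The $2\times2$ block of $\xi$ is traceless and commutes with an elliptic matrix, so $d\chi(\xi)$ is purely imaginary. We may therefore replace $\xi$ by its elliptic part. The closure of $\exp(\mathbb R\xi)$ is then a compact torus in $(\mathbf Z\cap\mathbf H)(\mathbb R)$ on which $\chi$ is nontrivial.

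Elements of finite order are dense in a torus. Choose one, $\tau$, with $\chi(\tau)\neq1$ and so close to the identity that
$$\tau g\in Og_0,\qquad \chi(\tau)\zeta\notin\mathbb R,\qquad(\chi(\tau)\zeta)^2\notin\{\zeta^2,\zeta^{-2}\}.$$
The matrices $g$ and $\tau g$ come from words $w$ and $w'$ of equal length. Whenever the order of $\tau$ divides $j$, we have $g^j=(\tau g)^j$, and hence $f(uw^j)=f(u(w')^j)$. But by (11), these two sequences have different limits after division by $j$. This is a contradiction. ∎
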